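# Improving on Gradient Descent in Online Linear Regression Requires Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Online linear regression with $p$ features admits regret $O(p\log T)$ over $T$ rounds, but the methods with this guarantee store on the order of $p^2$ numbers. Gradient descent stores a single vector and has regret $O(\sqrt T)$. Sketching reduces the memory cost on data of low effective rank, but it has not been known whether any small summary suffices on general data. We show that none does. When $T$ is polynomial in $p$, every learner with $p^{2-\delta}$ bits of memory has worst-case regret $\Omega(\sqrt T)$, and regret $T^{1/2-\gamma}$ requires $p^2/(\log T)^{O(1/\gamma)}$ bits. The bounds are unconditional. They hold for randomized and improper learners, on data that are fixed in advance and follow a correctly specified linear model. The hard data come from repeatedly replacing samples by masked random linear combinations of themselves. We extend the bounds to logistic regression, portfolio selection and the convex feasibility problem.

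## 1 Introduction

Online linear regression is the problem of predicting a sequence of responses from $p$-dimensional features nearly as well as the best linear function chosen in hindsight. The forecaster of Vovk (2001) and Azoury and Warmuth (2001) has regret $O(p\log T)$ over $T$ rounds, and Online Newton Step (Hazan et al., 2007) attains this rate for general exp-concave losses. Both maintain a $p\times p$ matrix of second moments, which is prohibitive for large $p$. Online gradient descent (Cesa-Bianchi et al., 1996; Zinkevich, 2003) maintains only $p$ numbers, but its regret is of order $\sqrt T$.

A common remedy is to replace the matrix of second moments by a low-rank sketch (Luo et al., 2016). The resulting guarantees depend on the discarded part of the spectrum, and they are not logarithmic on general data. Recent implementations of Online Newton Step are considerably faster (Wang et al., 2025), but they still need the full matrix for their worst-case guarantee.

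The failure of particular sketches does not exclude a better summary of the past. Indeed, for independent and identically distributed samples from a linear model, averaged stochastic gradient descent has excess risk $O(p/t)$ after $t$ samples while storing two vectors (Bach and Moulines, 2013). To our knowledge, it has remained open whether subquadratic memory permits logarithmic regret on arbitrary sequences, or even any polynomial improvement on $\sqrt T$.

We answer both questions in the negative. Our contributions are as follows:

- We construct regression data by *recursive compression* of samples, so that each part of the stream remains hard to predict for a learner that cannot store the earlier parts.
- We prove that, for polynomial horizons, the optimal regret with $p^{2-\delta}$ bits is $\Theta(\sqrt T)$. Gradient descent is therefore optimal up to a constant among all such learners.
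- We prove that any polynomial improvement on $\sqrt T$ requires memory within a polylogarithmic factor of $p^2$.
- We obtain corresponding bounds for exp-concave optimization, logistic regression, portfolio selection and convex feasibility.

### 1.1 Related Works

Following Raz (2016), several works study the trade-off between memory and sample size. For regression with isotropic Gaussian features and negligible noise, Sharan et al. (2019) show that $o(p^2)$ bits force $\Omega(p\log\log(1/\varepsilon))$ samples for accuracy $\varepsilon$. OpenAI (2026) obtains $\Omega(p\log(1/\varepsilon))$ in the noiseless case. Gradient descent has bounded cumulative loss on noiseless data, so these instances do not force large regret. Dagan et al. (2019) show that approximately solving a streamed linear system needs quadratic memory. Their systems have $O(p)$ equations, which is too few to force regret above $O(p)$. Jiang et al. (2023) prove conditional lower bounds on the *time* needed to maintain a least-squares solution.

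The closest work concerns convex optimization, where Woodworth and Srebro (2019) asked whether optimal oracle complexity needs quadratic memory. Lower bounds were given by Marsden et al. (2022), Blanchard et al. (2023) and Chen and Peng (2023). For the feasibility problem with accuracy $\varepsilon$, Blanchard (2024) shows that algorithms with $p^{1+\delta}$ bits need $\varepsilon^{-c(\delta)+o(1)}$ queries, up to a power of $p$. Here $c(\delta)=2(1-\delta)/(1+1.01\delta)$ for deterministic algorithms and $c(\delta)=2(1-4\delta)$ for randomized ones.

Each failed query can be charged regret of order $\varepsilon$, so this result yields polynomial regret for exp-concave optimization when $c(\delta)>1$. That covers memory up to about $p^{4/3}$ and $p^{9/8}$, respectively. The argument also needs the learner to commit to a coefficient vector, and it does not apply to a forecaster that sees the features before predicting.

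We use two ideas from this line of work. From Marsden et al. (2022) we take a random matrix that is too large to store and must be consulted repeatedly. From Blanchard (2024) we take a hierarchy of independent hidden matrices, probed on geometrically spaced time scales. Our construction differs in that the levels are mixed into each sample, using random linear combinations of samples as in compressed regression (Zhou et al., 2007). Our analysis tracks the volume of prediction sets, which allows arbitrary prediction rules and memory up to nearly $p^2$.

Memory has also been studied for prediction with expert advice (Srinivas et al., 2022; Peng and Rubinstein, 2023). Against an oblivious adversary, limited memory there changes the dependence of the regret on the number of experts. In regression, we show that it changes the dependence on $T$.

### 1.2 Notation

We write $\|v\|_2$ for the Euclidean norm of a vector, $\|A\|_{\mathrm{op}}$ for the operator norm of a matrix, and $\mathrm{vol}$ for Lebesgue measure. A standard Gaussian matrix has independent $N(0,1)$ entries. Logarithms are natural. All maps are measurable, and set-valued maps have measurable graphs.

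## 2 Recursively Compressed Regression Data

### 2.1 Review of online linear regression

In round $t=1,\dots,T$, the learner observes $\mathbf x_t\in\mathbb R^p$, predicts $\widehat y_t\in\mathbb R$, and then observes $y_t$. We use the usual normalization.

**Assumption 1.** For all $t$, $\|\mathbf x_t\|_2\le1$ and $|y_t|\le 1$.

The regret is
$$
R_T=\sum_{t=1}^T(\widehat y_t-y_t)^2-\min_{\|\beta\|_2\le1}\sum_{t=1}^T(\mathbf x_t^\top\beta-y_t)^2 .
$$

**Definition 1.** An *$S$-bit learner* has states $M_t\in\{0,1\}^S$, with $M_0$ fixed, and acts by
$$
\widehat y_t=g_t(M_{t-1},\mathbf x_t,\xi),\qquad M_t=h_t(M_{t-1},\mathbf x_t,y_t,\xi).
$$
The maps $g_t,h_t$ are arbitrary, and $\xi$ is a random seed independent of the data.

Only the information carried between rounds is limited. Computation, working space within a round, and storage of the seed are free. The prediction need not be linear in $\mathbf x_t$.

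**Remark 1.** For $T\ge p$, rounding to $O(\log T)$ bits per number preserves the classical guarantees. Projected gradient descent thus has regret $O(\sqrt T)$ with $O(p\log T)$ bits, and the Vovk–Azoury–Warmuth forecaster has regret $O(p\log T)$ with $O(p^2\log T)$ bits. The second guarantee can be better only when $T\ge p^2$, so we focus on this range.

### 2.2 Compression tree

Fix a block size $m$, a branching number $b$ and a depth $K\ge0$. A node of depth $k$ is a word $v\in\{1,\dots,b\}^k$. The root is the empty word $\varnothing$, the children of $v$ are $v1,\dots,vb$, and the leaves have depth $K$. Each node carries a data set of $m$ samples.

**Definition 2.** Draw the following objects independently:

- standard Gaussian root data $X_\varnothing\in\mathbb R^{m\times p}$ and $z_\varnothing\in\mathbb R^m$;
- standard Gaussian *masks* $A_{k,j}\in\mathbb R^{m\times p}$, for $1\le k\le K$ and $1\le j\le b$;
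- *compression matrices* $Q_v\in\mathbb R^{m\times m}$ with independent $N(0,1/(36m))$ entries, for all $v\ne\varnothing$.

The *compression tree* assigns to the $j$-th child of a node $v$ of depth $k-1$ the data
$$
X_{vj}=Q_{vj}X_v+A_{k,j},\qquad z_{vj}=Q_{vj}z_v. \tag{1}
$$

Every node has its own compression matrix, whereas the masks are reused across each level. If $X_\varnothing u=z_\varnothing$ and $A_{k,j}u=0$ for all $k,j$, then (1) gives $X_vu=z_v$ at every node. These are only $(Kb+1)m$ equations in $u$. Hence one coefficient vector can fit all $n=mb^K$ samples at the leaves, even when $n$ is much larger than $p$.

Algorithm 1 turns the leaves into a stream with noisy responses. It uses a link function $\psi$, which is the identity for linear regression.

> **Algorithm 1: Generating the data stream**
>
> **Input:** $m,b,K$, a number of repetitions $L$ with $nL\le T$, and a link $\psi:[-\frac12,\frac12]\to[-\frac12,\frac12]$.
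>
> 1. Draw the compression tree.
> 2. For each leaf $v$ in lexicographic order, and each $i=1,\dots,m$:
>    - Let $\mathbf x$ be the $i$-th row of $X_v/(4\sqrt p)$, projected onto the unit ball.
>    - Let $a$ be the $i$-th entry of $z_v/(64\sqrt m)$, clipped to $[-\frac12,\frac12]$.
>    - For $L$ rounds, output $\mathbf x_t=\mathbf x$ and a fresh $y_t\in\{-1,1\}$ with mean $\mu_t=\psi(a)$.
> 3. In the remaining rounds, output $\mathbf x_t=0$ and a fresh $y_t\in\{-1,1\}$ with mean $\mu_t=0$.

The stream satisfies Assumption 1 and does not depend on the learner. With high probability the projection and clipping are inactive, and $a=\mathbf x^\top\beta^*$ throughout for one vector $\beta^*$ with $\|\beta^*\|_2\le 1/2$ (Lemma 3).

The following intuition explains the choice of scales. A learner that knows the parent data but not the mask can estimate the entries of $Q_{vj}$ only to accuracy about $p^{-1/2}$. An uncertainty of size $\tau$ in each response of the parent then leaves an uncertainty of about $\tau\sqrt{m/p}$ in each response of the child. For constant depth, $b$ can be of order $p/m$, so the total squared uncertainty is preserved up to a constant at each level. Each of the $n$ leaf responses is therefore uncertain at scale $n^{-1/2}$, and resolving it takes about $n$ noisy observations. This suggests regret of order $n$ over $n^2$ rounds.

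## 3 Regret bound under limited memory

Our main result is the following.

**Theorem 1.** There is an absolute constant $C>0$ with the following property. Let $p\ge2$, $T\ge p^2$, $r\ge1$ and $S$ be integers such that
$$
p\le S\le\frac{p^2}{C\,r^3\,(T/p^2)^{1/(2r)}\log T}. \tag{2}
$$
Then the parameters of Algorithm 1, with the identity link, can be chosen so that every $S$-bit learner satisfies
$$
\mathbb E R_T\ge\frac{\sqrt T}{(Cr)^r}.
$$

By averaging, each learner also has expected regret at least this large on some fixed sequence. The integer $r$ controls the depth of the tree. A deeper tree covers learners with more memory, at the price of a smaller constant in the regret. Two choices of $r$ give the bounds announced in the introduction.

**Corollary 1.**

(a) Fix $\delta\in(0,1)$ and $\alpha\ge2$. There is $c>0$ such that, for all sufficiently large $p$ and $p^2\le T\le p^\alpha$, every learner with at most $p^{2-\delta}$ bits has worst-case expected regret at least $c\sqrt T$.

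(b) Fix $\gamma\in(0,1/2)$. Let $p$ be sufficiently large, $T\ge p^2$ and $(\log T)^{4+2/\gamma}\le p$. Every learner with worst-case expected regret at most $T^{1/2-\gamma}$ uses more than $p^2/(\log T)^{4+2/\gamma}$ bits.

By Remark 1, part (a) is tight up to a constant, and part (b) is tight up to a power of $\log T$ whenever the target regret exceeds a constant multiple of $p\log T$. Thus, for polynomial horizons, increasing the memory from $O(p\log T)$ to $p^{2-\delta}$ bits improves the regret by at most a constant factor.

The losses $\beta\mapsto(\mathbf x_t^\top\beta-y_t)^2$ are $4$-Lipschitz and $1/8$-exp-concave on the unit ball. The same bounds therefore hold for online exp-concave optimization against an oblivious adversary, and they apply to every sketched variant of Online Newton Step.

The proof faces two difficulties: (i) each mask is reused many times, so the memory can depend on it in an arbitrary way; and (ii) predictions need not come from a coefficient vector. We handle both by showing that the learner cannot place $z_v$ in a set of small volume. A small set for the responses of a child can be pulled back through $Q_{vj}$ to a set for the responses of its parent. The pulled-back set is also small, except with probability about $\exp(-m^2/\log T)$. Across $b$ children, this tail is strong enough for a union bound over all $2^S$ memory states. Appendix A gives the complete argument.

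## 4 Extensions

### 4.1 Logistic regression and portfolio selection

In online logistic regression, the learner observes $\mathbf x_t$, outputs a distribution on $y_t\in\{-1,1\}$, and incurs the logarithmic loss. A comparator $\beta$ in the unit ball incurs $\log\{1+\exp(-y_t\mathbf x_t^\top\beta)\}$.

In portfolio selection (Cover, 1991), the learner chooses a probability vector over the assets, observes their returns, and incurs the negative logarithm of its own return. The comparator is a fixed probability vector. In both problems, memory is counted as in Definition 1.

**Theorem 2.** In the setting of Corollary 1(a), every learner with at most $p^{2-\delta}$ bits has worst-case expected regret

(a) at least $c\sqrt T$ in logistic regression with $\|\mathbf x_t\|_2\le1$;

(b) at least $c\sqrt{T/\log T}$ in portfolio selection with $2p$ assets and returns in $[1/2,3/2]$.

Online Newton Step has regret $O(p\log T)$ in both problems. With nearly linear memory, gradient descent matches (a), and the exponentiated gradient method (Helmbold et al., 1998) matches (b) up to a logarithmic factor.

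### 4.2 Convex feasibility

In the feasibility problem, an unknown convex subset of the unit ball contains a ball of radius $\varepsilon$, and the goal is to query a point of the set. After each unsuccessful query, an oracle returns a direction separating the query from the set. The choice of direction may depend on earlier queries.

An $S$-bit algorithm computes its query from its state and seed, and computes its next state from these and the oracle's answer. Any counter it needs is part of the state.

**Theorem 3.** Fix $\delta\in(0,1)$ and $\alpha\ge1$. There is $c>0$ such that, for all sufficiently large $p$ and $p^{-\alpha}\le\varepsilon\le c/\sqrt p$, every randomized algorithm with at most $p^{2-\delta}$ bits makes at least $c\,\varepsilon^{-2}$ queries in expectation on some instance.

Gradient descent needs $O(\varepsilon^{-2})$ queries, so the bound is tight. The exponent in Blanchard (2024) approaches $2$ only as the memory approaches $p$. For the oracles considered here, Theorem 3 gives exponent $2$ throughout the subquadratic range. Appendix B contains the proofs of both extensions.

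## 5 Discussion

We have shown that the quadratic memory of second-order online methods is necessary up to polylogarithmic factors. With polynomially less memory, gradient descent is optimal over polynomial horizons, even for square loss and a correctly specified model.

Several questions remain. First, Corollary 1(b) does not determine the optimal regret when the memory is $p^2/(\log T)^c$ for a fixed small $c$. Secondly, our features drift on several time scales, while identically distributed features admit small regret with linear memory. It would be useful to identify weaker conditions on the drift under which linear memory suffices. Finally, our constants are large, and we have made no attempt to optimize them.

## Appendix A. Proofs of Theoretical Results

We first deduce Theorem 1 from its supporting results, and then prove those results in turn. The dependencies are as follows.

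| Result | Content | Uses |
|---|---|---|
| Theorem 1 | Regret | Theorem 4, Lemmas 3 and 4 |
| Theorem 4 | Prediction error | Theorem 5, Lemmas 2 and 3 |
| Theorem 5 | Prediction sets at the leaves | Theorem 6 |
| Theorem 6 | From a parent to its children | Lemmas 1 and 3 |

Throughout, $\psi$ is continuous, $\psi(0)=0$, and $\psi(a)-\psi(a')\ge\kappa(a-a')$ for $a\ge a'$, where $\kappa\in(0,1]$. Define the scales
$$
\tau_k=\Big(\frac1{200}\sqrt{\frac mp}\Big)^k,\qquad 0\le k\le K .
$$

**Assumption 2.** With $n=mb^K$, the parameters satisfy

1. $(Kb+1)m\le p/4$;
2. $L\ge2^{22}m/(\kappa\tau_K)^2$ and $nL\le T$;
3. $m\ge64\log T$;
4. $32K(S/b+1)\log T\le m^2$.

Conditions 1 and 2 imply that $T\ge2^{22}$, $b^K\le T$, $K\le\log T$, and $200/\tau_k\le T$ for all $k\le K$.

Let $\mathcal E$ be the event of Lemma 3. It depends only on the tree and has probability at least $1-T^{-4}$. On $\mathcal E$,
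$$
\|X_v\|_{\mathrm{op}}\le4\sqrt p,\qquad \|z_v\|_2\le2\sqrt m,\qquad \mu_t=\psi(\mathbf x_t^\top\beta^*) \tag{3}
$$
for all $v$ and $t$, where $\|\beta^*\|_2\le1/2$. The distribution of the data does not depend on the learner, so we may fix the seed and treat the learner as deterministic.

We also use an elementary volume bound. The standard Gaussian density on $\mathbb R^j$ is at least $(2\pi)^{-j/2}e^{-m/2}$ on the ball of radius $\sqrt m$. By scaling, for every $\theta>0$,
$$
\mathrm{vol}\{w\in\mathbb R^j:\|w\|_2\le\theta\sqrt m\}\le e^{m/2}(\sqrt{2\pi}\,\theta)^j. \tag{4}
$$

**Proof of Theorem 1.** Take $\psi(a)=a$ and $\kappa=1$. Condition (2) implies $p\ge C\log T$, so Lemma 4 provides parameters satisfying Assumption 2 with $n\ge4\sqrt T/(Cr)^r$.

Given the tree and the earlier responses, $y_t$ has mean $\mu_t$. On $\mathcal E$, the conditional expectation of $(\widehat y_t-y_t)^2-(\mathbf x_t^\top\beta^*-y_t)^2$ is therefore $(\widehat y_t-\mu_t)^2$. Outside $\mathcal E$, comparison with $\beta=0$ gives $R_T\ge-T$. By Theorem 4,
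$$
\mathbb ER_T\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t=1}^T(\widehat y_t-\mu_t)^2\Big]-T^{-3}\ge\frac n2-T^{-3}\ge\frac n4 .\qquad\square
$$

**Proof of Corollary 1.** For (a), take $r=\lceil\alpha/\delta\rceil$. Then $(T/p^2)^{1/(2r)}\le p^{\delta/2}$, so $S=\lfloor p^{2-\delta}\rfloor$ satisfies (2) for large $p$.

For (b), take $r=\lfloor\gamma\log T/(2\log\log T)\rfloor$. For large $T$,
$$
Cr\le\log T,\qquad Cr^3\le(\log T)^3,\qquad T^{1/(2r)}\le(\log T)^{2/\gamma}.
$$
Thus $S=\lfloor p^2/(\log T)^{4+2/\gamma}\rfloor$ satisfies (2). Since $(Cr)^r\le T^{\gamma/2}$, every learner with at most $S$ bits has expected regret at least $T^{1/2-\gamma/2}$. $\square$

**Theorem 4 (Prediction error).** Under Assumption 2, every $S$-bit learner satisfies
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t=1}^T(\widehat y_t-\mu_t)^2\Big]\ge\frac n2 .
$$

The proof uses only one property of the way the learner's state evolves.

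**Definition 3.** A *local process* visits the leaves in lexicographic order, starting from a fixed state in $\{0,1\}^S$. Its state after leaf $v$ is a function of $v$, its state before that leaf, $(X_v,z_v)$, and a variable $U_v$. The variables $U_v$ are independent of each other and of the tree.

For a node $v$ of depth $k$, let $M_v$ be the state just before the first leaf of the subtree rooted at $v$. Let $A_{>k}$ denote all masks of levels $k+1,\dots,K$. Define
$$
\pi_v=\sup_\Gamma\ \mathbb P\{z_v\in\Gamma(M_v,X_v,A_{>k})\},
$$
where $\Gamma$ ranges over maps whose values are subsets of $\mathbb R^m$ of volume at most $\tau_k^m$.

A learner run on Algorithm 1 is a local process, with $U_v$ the uniform variables used to draw the responses at leaf $v$. By Fubini's theorem, $\pi_v$ is unchanged if $\Gamma$ may also depend on randomness independent of $(z_v,M_v,X_v,A_{>k})$.

**Proof of Theorem 4.** Let $D_v$ be the sum of $(\widehat y_t-\mu_t)^2$ over the rounds of leaf $v$. By (3) and Lemma 2,
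$$
\mathbb P(\mathcal E\cap\{D_v>m\})\ge1-T^{-4}-\tfrac14-\pi_v .
$$
By Theorem 5, the average of the right-hand side over the $b^K$ leaves is at least $1/2$. Hence $\mathbb E[\mathbf 1_{\mathcal E}\sum_vD_v]\ge mb^K/2$. $\square$

**Theorem 5 (Prediction sets at the leaves).** Under Assumption 2, for every local process, the average of $\pi_v$ over the leaves is at most $1/8$.

**Proof.** The vector $z_\varnothing$ is independent of $(M_\varnothing,X_\varnothing,A_{>0})$, and its density is at most $(2\pi)^{-m/2}$. Since $\tau_0=1$, we have $\pi_\varnothing\le(2\pi)^{-m/2}$. Applying Theorem 6 at each level bounds the average over the leaves by
$$
(2\pi)^{-m/2}+KT^{-4}+\frac{2K(S/b+1)\log T}{m^2}.
$$
By Assumption 2, the first two terms sum to at most $1/16$, and the third is at most $1/16$. $\square$

**Theorem 6 (From a parent to its children).** Under Assumption 2, for every local process and every node $v$ that is not a leaf,
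$$
\frac1b\sum_{j=1}^b\pi_{vj}\le\pi_v+T^{-4}+\frac{2(S/b+1)\log T}{m^2}.
$$

**Proof.** Let $v$ have depth $k-1$. Fix maps $\Gamma_1,\dots,\Gamma_b$ as in Definition 3 for its children, so that their values have volume at most $\tau_k^m$. Put $q=\lfloor m/\log T\rfloor\ge m/(2\log T)$.

Let $\omega_j$ collect the matrices $Q_w$ and the variables $U_w$ in the subtree rooted at $vj$, including $Q_{vj}$. The collection $\omega=(\omega_1,\dots,\omega_b)$ is independent of $(z_v,M_v,X_v,A_{>k-1})$.

*Step 1: pulling back the prediction sets.* For $s\in\{0,1\}^S$ and $z\in\mathbb R^m$, generate the subtrees of $v1,\dots,v(j-1)$ by (1), using $z$ in place of $z_v$. Run the process through these subtrees from state $s$, and call the resulting state $M_j(s,z)$. Then $M_{vj}=M_j(M_v,z_v)$.

The entire function $M_j(\cdot,\cdot)$ is determined by the $\sigma$-field
$$
\mathcal F_{j-1}=\sigma\big(X_v,\ A_{>k},\ (A_{k,i},\omega_i)_{i\le j-1}\big).
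$$
Note that we do not include $M_v$ or $z_v$ in this $\sigma$-field. Define
$$
\Gamma_j'(s)=\big\{z:\ \|z\|_2\le2\sqrt m,\ \ Q_{vj}z\in\Gamma_j\big(M_j(s,z),X_{vj},A_{>k}\big)\big\},
$$
and define the $\mathcal F_j$-measurable event
$$
B_j(s)=\big\{\|X_v\|_{\mathrm{op}}\le4\sqrt p,\ \ \mathrm{vol}\,\Gamma_j'(s)>\tau_{k-1}^m\big\}.
$$

*Step 2: a fixed memory state.* We claim that, for every fixed $s$,
$$
\mathbb P\{B_j(s)\mid\mathcal F_{j-1}\}\le e^{-mq}. \tag{5}
$$
We may assume $\|X_v\|_{\mathrm{op}}\le4\sqrt p$. The matrix $X_v$ involves only masks of levels $1,\dots,k-1$, so the pair $(Q_{vj},A_{k,j})$ is independent of $\mathcal F_{j-1}$.

Condition on $\mathcal F_{j-1}$ and on $X_{vj}=Q_{vj}X_v+A_{k,j}$. This fixes the sets $\Gamma_j(M_j(s,z),X_{vj},A_{>k})$ for all $z$. By the Gaussian conditioning formula, the rows of $Q_{vj}$ are now independent Gaussian vectors with covariance
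$$
(36m\,I_m+X_vX_v^\top)^{-1}\succeq\frac1{25p}I_m,
$$
where we used $m\le p/4$. With $\sigma=1/(5\sqrt p)$, we have $\tau_k=\sigma\sqrt m\,\tau_{k-1}/40$. Also $q\log(200/\tau_{k-1})\le q\log T\le m$. Lemma 1 with $\tau=\tau_{k-1}$ now gives (5).

*Step 3: all memory states.* Let $N(s)=\sum_{j=1}^b\mathbf 1_{B_j(s)}$. By (5), $\mathbb E[\exp(mq\mathbf 1_{B_j(s)})\mid\mathcal F_{j-1}]\le2$, and hence $\mathbb Ee^{mqN(s)}\le2^b$. Jensen's inequality gives
$$
\mathbb EN(M_v)\le\mathbb E\max_sN(s)\le\frac1{mq}\log\sum_s\mathbb Ee^{mqN(s)}\le\frac{S+b}{mq}. \tag{6}
$$
This holds however $M_v$ depends on the masks and on $z_v$.

*Step 4: comparison with the parent.* Suppose that $\mathcal E$ holds and $z_{vj}\in\Gamma_j(M_{vj},X_{vj},A_{>k})$. Then $z_v\in\Gamma_j'(M_v)$, and either $B_j(M_v)$ occurs or this set has volume at most $\tau_{k-1}^m$.

Replace $\Gamma_j'(M_v)$ by the empty set whenever its volume exceeds $\tau_{k-1}^m$. The resulting set is a function of $(M_v,X_v,A_{>k-1})$ and the independent randomness $\omega$. It therefore contains $z_v$ with probability at most $\pi_v$. Consequently,
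$$
\mathbb P\{z_{vj}\in\Gamma_j(M_{vj},X_{vj},A_{>k})\}\le\pi_v+T^{-4}+\mathbb P\{B_j(M_v)\}.
$$
Averaging over $j$, applying (6), and taking suprema over $\Gamma_1,\dots,\Gamma_b$ gives the result. $\square$

**Lemma 1 (Volume of a random preimage).** Let $G\in\mathbb R^{m\times m}$ have independent Gaussian rows with arbitrary means and covariances at least $\sigma^2I_m$. Let $\tau\in(0,1]$, and let $q\ge1$ be an integer with $q\log(200/\tau)\le m$. For each $z\in\mathbb R^m$, let $\Gamma(z)\subset\mathbb R^m$ be a fixed set of volume at most $(\sigma\sqrt m\,\tau/40)^m$. Then
$$
V=\mathrm{vol}\{z:\|z\|_2\le2\sqrt m,\ Gz\in\Gamma(z)\}
$$
satisfies $\mathbb P(V>\tau^m)\le e^{-mq}$.

**Proof.** Put $\theta=\tau/100$, and let $\mathcal B$ be the ball of radius $2\sqrt m$ centered at the origin. By Fubini's theorem,
$$
\mathbb EV^q=\int_{\mathcal B^q}\mathbb P\{Gz_i\in\Gamma(z_i)\text{ for all }i\le q\}\,dz_1\cdots dz_q. \tag{7}
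$$
In distribution, $G=G_0+\sigma W$, where $W$ is standard Gaussian and independent of $G_0$. Let $d_i$ be the distance from $z_i$ to the span of $z_1,\dots,z_{i-1}$. Given $G_0$ and $Wz_1,\dots,Wz_{i-1}$, the vector $Gz_i$ is Gaussian with covariance $\sigma^2d_i^2I_m$. For $d_i>0$, its density is at most $(\sqrt{2\pi}\sigma d_i)^{-m}$. Since $40\sqrt{2\pi}\ge100$, the integrand in (7) is at most
$$
\prod_{i=1}^q\min\{1,(\theta\sqrt m/d_i)^m\}.
$$

We bound the integral of the $i$-th factor over $z_i$, uniformly in the earlier vectors. Enlarge their span to a subspace of dimension exactly $q<m$, which can only decrease $d_i$. Split $z_i$ into its components in this subspace and in its orthogonal complement.

By (4), the first component ranges over a set of volume at most $e^{m/2}(2\sqrt{2\pi})^q$. For the second component, polar coordinates give
$$
\int_{\mathbb R^{m-q}}\min\Big\{1,\Big(\frac{\theta\sqrt m}{\|w\|_2}\Big)^m\Big\}dw
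=\frac mq\,\mathrm{vol}\{w\in\mathbb R^{m-q}:\|w\|_2\le\theta\sqrt m\}
\le m\,e^{m/2}(\sqrt{2\pi}\,\theta)^{m-q}.
$$
Using $m\le e^{m/2}$ and $(2/\theta)^q\le e^m$, the integral over $z_i$ is at most
$$
m\,e^m(\sqrt{2\pi}\,\theta)^m(2/\theta)^q\le(e^{5/2}\sqrt{2\pi}\,\theta)^m\le(\tau/e)^m .
$$
Integrating in the order $z_q,\dots,z_1$ yields $\mathbb EV^q\le(\tau/e)^{mq}$. Markov's inequality finishes the proof. $\square$

The next lemma is a volume version of the change-of-measure argument used in minimax lower bounds; compare Duchi and Wainwright (2013).

**Lemma 2 (Noisy responses).** Under Assumption 2, for every $S$-bit learner and every leaf $v$,
$$
\mathbb P\{D_v\le m,\ \|z_v\|_2\le2\sqrt m\}\le\pi_v+\tfrac14 .
$$

**Proof.** Fix the values of $M_v$ and $X_v$. Each prediction in the leaf is then a function of the earlier responses in that leaf. Let $\nu_t$ be $\widehat y_t$ clipped to the interval $\psi([-\frac12,\frac12])$. Clipping does not increase the distance to $\mu_t$.

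For $\|z\|_2\le2\sqrt m$, let $P_z$ be the law of the $mL$ responses when $z_v=z$. Let $E_z$ be the set of response sequences for which $\sum_t(\nu_t-\mu_t(z))^2\le m$. Let $\widetilde P$ be the law under which each $y_t$ has conditional mean $\nu_t$. This law does not depend on $z$.

The likelihood ratio is $\Lambda=dP_z/d\widetilde P=\prod_t(1+\mu_ty_t)/(1+\nu_ty_t)$. Under $\widetilde P$, its $t$-th factor has conditional second moment
$$
1+\frac{(\mu_t-\nu_t)^2}{1-\nu_t^2}\le\exp\Big\{\frac43(\mu_t-\nu_t)^2\Big\}.
$$
Thus $\Lambda^2\exp\{-\frac43\sum_t(\mu_t-\nu_t)^2\}$ has $\widetilde P$-expectation at most one. The Cauchy–Schwarz inequality gives
$$
P_z(E_z)^2\le e^{4m/3}\,\widetilde P(E_z). \tag{8}
$$

Now fix a response sequence, and let $c_i$ be the average of $\psi^{-1}(\nu_t)$ over the $L$ rounds of row $i$. If the sequence belongs to $E_z$, then convexity gives
$$
\kappa^2L\sum_{i=1}^m\Big(c_i-\frac{z_i}{64\sqrt m}\Big)^2\le m .
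$$
By condition 2, this confines $z$ to a ball of radius $\sqrt m\,\tau_K/32$ whose center is determined by the sequence. Combining (8), Fubini's theorem and (4),
$$
\int_{\|z\|_2\le2\sqrt m}P_z(E_z)^2\,dz\le\Big(\frac{e^{4/3}\sqrt{2\pi e}\,\tau_K}{32}\Big)^m\le\Big(\frac{\tau_K}2\Big)^m .
$$
Hence $\Gamma=\{z:\|z\|_2\le2\sqrt m,\ P_z(E_z)>1/4\}$ has volume at most $16(\tau_K/2)^m\le\tau_K^m$.

The set $\Gamma$ depends only on $(M_v,X_v)$, so it contains $z_v$ with probability at most $\pi_v$. If $z_v\notin\Gamma$ and $\|z_v\|_2\le2\sqrt m$, then the conditional probability that $D_v\le m$ is at most $1/4$. $\square$

**Lemma 3 (Norm bounds).** Under Assumption 2, there is an event $\mathcal E$, determined by the tree, with $\mathbb P(\mathcal E)\ge1-T^{-4}$. On $\mathcal E$, all $\|Q_v\|_{\mathrm{op}}\le1/2$, and there is $\beta^*$ with $\|\beta^*\|_2\le1/2$ such that (3) holds. Moreover, the projection and clipping in Algorithm 1 are inactive, and $a=\mathbf x^\top\beta^*$ for every row.

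**Proof.** Let $N\le p$. The largest singular value of an $N\times p$ standard Gaussian matrix exceeds $\sqrt p+\sqrt N+t$ with probability at most $e^{-t^2/2}$. Its smallest singular value is below $\sqrt p-\sqrt N-t$ with at most the same probability (Davidson and Szarek, 2001, Theorem II.13).

Stack $X_\varnothing$ and all the masks into one matrix, which has at most $p/4$ rows. Let $\mathcal E$ be the event that its singular values lie in $[\sqrt p/4,2\sqrt p]$, that $\|z_\varnothing\|_2\le2\sqrt m$, and that every $\|Q_v\|_{\mathrm{op}}\le1/2$. The bounds above and Gaussian concentration of $\|z_\varnothing\|_2$ give
$$
\mathbb P(\mathcal E^c)\le2e^{-p/32}+(Kb^K+1)e^{-m/2}\le(T^2+3)e^{-m/8}\le T^{-4}.
$$
On $\mathcal E$, (1) gives $\|X_{vj}\|_{\mathrm{op}}\le\frac12\|X_v\|_{\mathrm{op}}+2\sqrt p$ and $\|z_{vj}\|_2\le\|z_v\|_2$. The two norm bounds in (3) follow by induction, and they make the projection and clipping inactive.

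Let $u$ be the minimum-norm solution of $X_\varnothing u=z_\varnothing$ and $A_{k,j}u=0$ for all $k,j$. Then $\|u\|_2\le8\sqrt{m/p}$, and $X_vu=z_v$ at every node. The vector $\beta^*=\sqrt{p/m}\,u/16$ has the stated properties. $\square$

**Lemma 4 (Choice of parameters).** Let $C=2^{44}$. Suppose that $p\ge2$, $T\ge p^2$, condition (2) holds, and $\kappa p\ge C\log T$. Then there are parameters satisfying Assumption 2 with $n\ge4\kappa\sqrt T/(Cr)^r$.

**Proof.** Put
$$
D=\{2^{28}(r+1)\}^{(r+1)/2}\le(2^{29}r)^r,\qquad w=\Big(\frac{\kappa\sqrt T}{Dp}\Big)^{1/r}.
$$
In both cases below, we take $L=\lceil2^{22}m/(\kappa\tau_K)^2\rceil\le2^{23}m/(\kappa\tau_K)^2$.

*Case $w\ge1$.* Take $K=r+1\le 2r$, $b=\lfloor w\rfloor$ and $m=\lfloor p/(8Kb)\rfloor$. Condition 1 is immediate. Since $b\le(T/p^2)^{1/(2r)}$, (2) gives
$$
S\le\frac{p^2}{Cr^3b\log T},\qquad p\ge Cr^3b\log T .
$$
Thus $m\ge p/(16Kb)\ge64\log T$, which is condition 3. As $b\le p\le S$,
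$$
32K(S/b+1)\log T\le\frac{64Kp^2}{Cr^3b^2}\le\frac{2^{17}}Cm^2,
$$
which gives condition 4. Next, $\tau_K^{-2}=(40000\,p/m)^K\le(2^{20}Kb)^K$. Since $K\ge 2$,
$$
nL\le2^{23}\kappa^{-2}m^2b^{2K}(2^{20}K)^K\le\kappa^{-2}D^2p^2b^{2r}\le T,
$$
which gives condition 2. Finally, $b\ge w/2$ implies
$$
n\ge\frac{p\,b^r}{16K}\ge\frac{\kappa\sqrt T}{16K2^rD}\ge\frac{\kappa\sqrt T}{(2^{36}r)^r}.
$$

*Case $w<1$.* Take $K=0$, $b=1$ and $m=\lfloor2^{-12}\min\{p,\kappa\sqrt T\}\rfloor$. Conditions 1 and 4 are immediate. We have $m\ge2^{-13}\kappa p\ge64\log T$ and $nL\le2^{23}m^2/\kappa^2\le T$. Since $p>\kappa\sqrt T/D$,
$$
n=m\ge\frac{\kappa\sqrt T}{2^{13}D}\ge\frac{\kappa\sqrt T}{(2^{42}r)^r}.\qquad\square
$$

## Appendix B. Proofs of the Extensions

**Proof of Theorem 2.** Suppose that $y\in\{-1,1\}$ has mean $\mu$. For $\nu\in[-1,1]$, Pinsker's inequality gives
$$
\mathbb E\log\frac{1+\mu y}{1+\nu y}\ge\frac12(\mu-\nu)^2. \tag{9}
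$$
In both parts, take $r=\lceil\alpha/\delta\rceil$ and $S=\lfloor p^{2-\delta}\rfloor$, and choose the parameters by Lemma 4. Its hypotheses hold for large $p$.

(a) Use $\psi(a)=\tanh(a/2)$, for which $\kappa=1/3$ is valid. Let $\widehat y_t$ be the mean of the learner's predictive distribution. On $\mathcal E$, the responses follow the logistic model with coefficient $\beta^*$. Outside $\mathcal E$, comparison with $\beta=0$ bounds the regret below by $-T\log2$. By (9) and Theorem 4, the expected regret is at least $n/4-T^{-3}\ge c\sqrt T$.

(b) Use $\psi(a)=\kappa a$ with $\kappa=(\log T)^{-1/2}$. Let $f_t$ be $\kappa\sqrt p\,\mathbf x_t/2$ with its entries clipped to $[-\frac12,\frac12]$, and give the $2p$ assets the returns $1\pm y_tf_{t,i}$.

A portfolio $(w^+,w^-)$ has return $1+y_tf_t^\top w$, where $w=w^+-w^-$ ranges over the unit $\ell_1$ ball. A portfolio algorithm therefore defines an $S$-bit learner with $\widehat y_t=f_t^\top w_t\in[-\frac12,\frac12]$.

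Condition on the compression matrices, and suppose that their norms are at most $1/2$. By (1), every entry of $X_v$ is then a centered Gaussian variable with variance at most $\sum_{i\ge0}4^{-i}=4/3$. The leaves contain $np\le T^2$ entries. Hence, after removing from $\mathcal E$ an event of probability at most $2T^{-4}$, all these entries are at most $4\sqrt{\log T}$ in absolute value.

On the remaining event, the clipping of $f_t$ is inactive. The vector $w^*=2\beta^*/\sqrt p$ then satisfies $\|w^*\|_1\le1$ and $f_t^\top w^*=\mu_t$. The regret is always at least $-T\log3$, and $(\widehat y_t-\mu_t)^2\le1$. By (9) and Theorem 4, the expected regret is at least $n/4-5T^{-3}\ge c\sqrt{T/\log T}$. $\square$

**Proof of Theorem 3.** Put $r=\lceil4\alpha/\delta\rceil$, $c_0=(Cr)^{-r}$ and $T=\lfloor c_0^2\varepsilon^{-4}\rfloor$. If $c$ is small enough, then $p^2\le T\le p^{4\alpha}$. Apply Lemma 4 with $\kappa=1$ and $S=\lfloor p^{2-\delta}\rfloor$. It gives
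$$
n\ge4c_0\sqrt T\ge2c_0^2\varepsilon^{-2},\qquad L\le T/n\le\varepsilon^{-2}.
$$
By condition 2, $\varepsilon\le\tau_K/(2^{11}\sqrt m)$.

The oracle keeps a pointer to the $n$ pairs $(\mathbf x,a)$ of Algorithm 1, taken in order. Given a query $w$, it returns $\mathrm{sign}(\mathbf x^\top w-a)\,\mathbf x$ if $|\mathbf x^\top w-a|>\varepsilon$. Otherwise it advances the pointer and repeats the comparison with the same query.

On $\mathcal E$, let the unknown set be the ball of radius $\varepsilon$ around $\beta^*$. Each returned vector separates the query from this set. Once the pairs are exhausted, the oracle answers in any valid way.

Let $N_v$ be the number of answers given while the pointer is in leaf $v$. With the seed fixed, the algorithm is a local process. If it never leaves a leaf, its number of queries is infinite, and we define the next state arbitrarily.

Fix $(M_v,X_v)$, and consider the set of $z$ with $\|z\|_2\le2\sqrt m$ for which $N_v\le m$ when $z_v=z$. For such $z$, there are at most $2m$ comparisons, each with three possible outcomes. There are thus at most $9^m$ transcripts. A transcript determines the query at which each row is passed, so it confines each $z_i$ to an interval of length $128\sqrt m\,\varepsilon$. The set therefore has volume at most $(1152\sqrt m\,\varepsilon)^m\le\tau_K^m$.

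It follows that $\mathbb P(\mathcal E\cap\{N_v\le m\})\le\pi_v$. By Theorem 5,
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_vN_v\Big]\ge n\Big(1-T^{-4}-\frac18\Big)\ge c_0^2\varepsilon^{-2}.
$$
Averaging over the seed shows that some tree in $\mathcal E$ forces this many queries in expectation. $\square$
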